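# Less Hashing, More Independence: Lower Bounds for Double Hashing in Bloom Filters and Sketches

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Kirsch and Mitzenmacher showed that the $k$ hash functions of a Bloom filter can be replaced by $h_1+ih_2$ when $h_1$ and $h_2$ are fully random. We show that no constant degree of independence can replace full randomness. For an unpartitioned filter with $c$ bits per key, some $t$-wise independent family gives asymptotic false positive probability at least $c^{-O(t)}$. We also find a sharp threshold. Suppose that the table size is prime, $k/c$ is fixed, and $h_2$ is $Ak$-wise independent for a large constant $A$. Then, as $k\to\infty$, the independence that $h_1$ needs to match the ideal probability $p$ is $(1+o(1))\ln(1/p)/\ln\ln(1/p)$. Next, we refute the same authors' theorem on Count-Min sketches with two pairwise independent functions. At prime width $w\sim C/\epsilon$, for fixed $C>1$, the worst-case failure probability is $\Theta(1/C^2)$ at every depth from $2$ to $O(\log w)$. More generally, a sketch of prime width at least $1/\epsilon$ whose rows are fixed linear combinations of $r$ arbitrary pairwise independent functions needs $\delta^{-1/r}/(4r^3\epsilon)$ counters to guarantee failure probability $\delta$.

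**Keywords:** Bloom filters; double hashing; limited independence; Count-Min sketch

## 1. INTRODUCTION

Bloom filters and Count-Min sketches apply several hash functions to each key. Double hashing reduces this work by deriving all of them from two, as $g_i(x)=h_1(x)+ih_2(x)$. Following experiments of Dillinger and Manolios [5], Kirsch and Mitzenmacher [9] proved that this leaves the asymptotic false positive probability of a Bloom filter unchanged, provided that $h_1$ and $h_2$ are fully random. For the Count-Min sketch [4] they stated a guarantee that assumes only pairwise independence.

The original structures need very little from each function. With $c$ bits per key and $k$ separately drawn pairwise independent functions, a partitioned Bloom filter errs with probability at most $(k/c)^k$. For suitable $k$ this is exponentially small in $c$. One might therefore hope to use functions that are both few and weak.

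In this paper we show that the two savings conflict. We begin with the unpartitioned filter, where $t$-wise independence guarantees only a polynomially small false positive probability. We then prove upper bounds for prime table sizes. When $h_2$ is sufficiently independent, they determine the independence required of $h_1$ up to a factor $1+o(1)$.

Our first construction is aimed at one query. Kirsch and Mitzenmacher distinguish the false positive probability from the false positive *rate*, which is the fraction of queries answered wrongly. A second construction shows that constant independence does not protect the rate either. For $k=\Theta(c)$, it makes the rate at least $c^{-O(t^2)}$ with high probability, without knowing the queries.

Finally, we show that the Count-Min guarantee [9, Theorem 9.1], which has been used in later work (e.g. [12]), is false as stated. At parameters where it promises failure probability $\epsilon$, one pairwise independent family fails with probability above $1/119$ for all small $\epsilon$. With 3-wise independence and large width, the worst-case failure probability falls only polynomially in the depth. With pairwise independence, no other fixed linear way of deriving rows gives the promised saving in hash functions. Choosing the multipliers at random does repair the theorem.

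Our lower bounds concern what independence alone can guarantee. The families are tailored to the input, and we make no claim about any particular family used in practice. This is the setting of Pătraşcu and Thorup's lower bounds for linear probing and minwise hashing [11]. We borrow two of their ideas: redistributing keys locally, and correlating the layout with the hash value of the query. The extreme behavior of $t$-wise independent bits is studied in [3].

Mitzenmacher and Vadhan [10] and Aamand and Thorup [1] analyze Bloom filters with weak hash functions, and recover the ideal behavior from entropy in the keys and from tabulation, respectively. Almeida [2] identifies weaknesses of double hashing in small filters, which occur even with fully random functions. The effects studied here persist as the filter grows. We know of no earlier superconstant lower bound on the independence needed by a double hashing Bloom filter, and of no published counterexample to [9, Theorem 9.1].

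## 2. DOUBLE HASHING AND LIMITED INDEPENDENCE

We write $[\ell]=\{0,\dots,\ell-1\}$. Keys come from a finite universe, which we take as large as needed. A random function is *$t$-independent* if it maps any $t$ distinct keys to independent uniform values. We identify a hash family with the distribution of a random member. Distinct hash functions $h_1,h_2,\dots$ are always drawn independently of one another.

A *double hashing filter* for a set $S$ of $n$ keys is an array of bits, or *cells*, indexed by $\mathbb Z_m$. Each $x\in S$ sets the cells
$$g_i(x)=h_1(x)+ih_2(x)+f(i),\qquad i\in[k].$$
Here $f:[k]\to\mathbb Z_m$ is any fixed function, so the enhanced schemes of [5, 9] are included. Rotating the array, we assume $f(0)=0$. For a query $z\notin S$, let $\mathcal F$ be the event that all cells $g_i(z)$ are set.

We fix $k\ge2$ and $c\ge1$, and let $n\to\infty$ with $m/n\to c$. Any limit in $k$ is taken afterwards. Put
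$$\lambda=k/c,\qquad p=(1-e^{-\lambda})^k.$$
For fully random $h_1$ and $h_2$, we have $\Pr(\mathcal F)\to p$ [9, Theorem 5.2].

Both of our Bloom filter constructions rearrange a fully random function inside disjoint subsets of $\mathbb Z_m$, which we call *pools*.

**Lemma 2.1.** *Draw a fully random function into $\mathbb Z_m$. For each key, record the pool containing its value, or the value itself if it lies in no pool. Given this record, redraw the values of the pooled keys so that each is uniform in its own pool and any $t$ of them are independent. The resulting function is $t$-independent.*

*Proof.* Given the record, any $t$ keys have the same joint distribution before and after the redrawing. ∎

## 3. A SIMPLE CONSTRUCTION

Once $h_1(z)$ is known, only $m$ patterns of cells remain possible for the query. Also, the cell $g_0(x)$ depends on $h_1$ alone. We choose many disjoint patterns, and let $h_1$ fill each of them with probability that is polynomially small.

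**Theorem 3.1.** *Fix $t\ge1$. For any $f$, $S$ and $z\notin S$, there is a $t$-independent $h_1$ such that, for every $h_2$ with $h_2(z)$ uniform,*
$$\liminf_{n\to\infty}\Pr(\mathcal F)\ \ge\ \big(16\max(c,k)\ln 2k\big)^{-(t+5)}.$$

**Remark 1.** The function $h_2$ may be fully random, or it may come from the same family as $h_1$. If $c$ is large and $k\ge c^2$, then already $p\ge1-ke^{-\sqrt k}\ge1/2$. So, for large $c$, the worst-case false positive probability is at least $c^{-O(t)}$ however $k$ is chosen.

*Proof.* Let $L=\lceil k\ln2k\rceil$, and let $B$ be the least power of two with $B\ge8\max(c,k)\ln2k$. For $\beta\in\mathbb Z_m$, put
$$\Lambda(\beta)=\{i\beta+f(i):1\le i<k\}.$$
A congruence $j\beta\equiv y\pmod m$ with $0<j<k$ has fewer than $k$ solutions. Hence, for all but fewer than $k^3$ values of $\beta$, the set $\Lambda(\beta)$ consists of $k-1$ distinct nonzero cells. Likewise, each $\Lambda(\beta)$ meets $\Lambda(\beta')$ for fewer than $k^3$ values of $\beta'$. We can therefore greedily choose a set $D$ of $\lfloor m/(k^3B)\rfloor$ values whose sets $\Lambda(\beta)$ are disjoint, have size $k-1$, and avoid $0$.

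Extend these sets to disjoint pools of size $(k-1)B$, still avoiding $0$. There is room, since the pools occupy at most $m/k^2$ cells. Identify the pool of $\beta$ with $\Lambda(\beta)\times\mathbb F_B$, in such a way that $\Lambda(\beta)$ itself becomes $\Lambda(\beta)\times\{0\}$.

We apply Lemma 2.1 to the keys other than $z$. Fix an order on $S$ and distinct $\xi_1,\dots,\xi_L\in\mathbb F_B$. For each $\beta\in D$, independently draw a uniform polynomial $P_\beta$ of degree less than $t$ over $\mathbb F_B$. If the pool of $\beta$ receives at least $L$ keys of $S$, then for $j\le L$ send the $j$th of them to $(y_j,P_\beta(\xi_j))$, where the $y_j$ are independent and uniform in $\Lambda(\beta)$. Place all other pooled keys independently and uniformly in their pools.

The resulting function $u$ is $t$-independent. Draw an independent uniform $b\in\mathbb Z_m$, and set $h_1(z)=b$ and $h_1(x)=b+u(x)$ for $x\ne z$. Conditioning on $b$ shows that $h_1$ is $t$-independent.

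A false positive occurs whenever the following four events all occur.

1. The value $\beta=h_2(z)$ lies in $D$.
2. Some $x\in S$ has $u(x)=0$, and the pool of $\beta$ receives at least $L$ keys of $S$.
3. The polynomial $P_\beta$ is zero.
4. The values $y_1,\dots,y_L$ cover $\Lambda(\beta)$.

The probability of the first event tends to $1/(k^3B)$. The two counts in the second converge to independent Poisson variables, with means $1/c$ and $(k-1)B/c\ge\max(2L,8)$. By Chebyshev's inequality, its limiting probability is at least $(1-e^{-1/c})/2\ge1/(4c)$. Given the first two events, the third has probability $B^{-t}$. The fourth is independent of the third and has probability at least $1-ke^{-L/k}\ge1/2$.

The product of these bounds is $1/(8ck^3B^{t+1})\ge B^{-(t+5)}$. ∎

## 4. THE THRESHOLD

We now show that Theorem 3.1 is close to the truth. In this section $m$ is prime, and $Q=\{g_i(z):i\in[k]\}$. Note that $|Q|=k$ with probability $1-O(1/m)$.

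**Theorem 4.1.** *Let $h_1$ be $t$-independent and $h_2$ be $(s+1)$-independent, where $t\ge2$ and $s\ge1$. Put $q=1-e^{-(k-1)/c}$ and $\theta=1/q-1$. Then, for prime $m$,*
$$\limsup_{n\to\infty}\Pr(\mathcal F)\ \le\ q^ke^{\lambda\theta}+\frac{\lambda^{t-1}}{(t-1)!}+\frac{2(3\lambda k)^s}{s!}.$$

*Proof.* Say that $x\in S$ *reaches* a cell $y$ if $g_i(x)=y$ for some $i\ge1$. Suppose first that $h_2$ is fully random. The key $x$ reaches a cell of $Q$ exactly when $h_2(x)$ is one of the values
$$\big(y-h_1(x)-f(i)\big)/i,\qquad y\in Q,\quad 1\le i<k.$$
Call $x$ *special* if two of these values coincide. A coincidence involves two different indices $i$, and then it determines $h_1(x)$. So the expected number of special keys is at most $k^4n/m$, and with probability $1-O(1/m)$ none of them reaches $Q$.

Condition on $h_1$ and $h_2(z)$, with $|Q|=k$. A key that is not special reaches each cell of $Q$ with probability $(k-1)/m$, and never reaches two. Different keys are independent. Hence the probability that these keys reach all of $j$ prescribed cells of $Q$ is at most $q^j+o(1)$. If $Y$ is the number of $x\in S$ with $h_1(x)\in Q$, we obtain
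$$\Pr(\mathcal F)\le\mathbf E\big[\min(1,q^{k-Y})\big]+o(1).$$
Now
$$\min(1,q^{k-Y})\le q^k\sum_{j\le t-1}\binom Yj\theta^j+\binom Y{t-1}.$$
Indeed, the sum equals $q^{-Y}$ when $Y\le t-1$, and the last term is at least $1$ otherwise. By $t$-independence, $\mathbf E\binom Yj\le(kn/m)^j/j!$ for $j\le t-1$. This gives the first two terms of the bound.

We pass to a general $h_2$ by truncated inclusion-exclusion, a standard method (see, for example, [10]). Condition again on $h_1$ and $h_2(z)$, so that $h_2$ is $s$-independent on $S$. Let $W$ be the set of keys that reach $Q$. For $T\subseteq S$, let $\phi(T)$ be the indicator that every cell of $Q$ lies in $h_1(S)$ or is reached by a key of $T$. Define
$$\hat\phi(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\phi(T').$$
Then $\hat\phi(T)$ depends only on the values of $h_2$ on $T$. It vanishes unless $T\subseteq W$, and $|\hat\phi(T)|\le2^{|T|}$. The indicator of $\mathcal F$ is $\sum_T\hat\phi(T)$.

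The truncated sum $\sum_{|T|<s}\hat\phi(T)$ has the same expectation as under a fully random $h_2$. It equals the indicator when $|W|<s$. Otherwise it differs from the indicator by at most
$$1+\sum_{j<s}2^j\binom{|W|}j\le\sum_{j\le s}2^j\binom sj\binom{|W|}s=3^s\binom{|W|}s.$$
Under either distribution of $h_2$, we have $\mathbf E\binom{|W|}s\le(k^2n/m)^s/s!$. This gives the third term. ∎

**Corollary 4.1.** *Fix $\lambda>0$. There is a constant $A$ with the following property. Fix $\gamma>0$, and let $c=k/\lambda$ and*
$$t=\left\lceil\gamma\,\frac{\ln(1/p)}{\ln\ln(1/p)}\right\rceil.$$
*Let $p^*$ be the limit superior, along prime $m$, of the largest value of $\Pr(\mathcal F)$ over $t$-independent $h_1$ and $Ak$-independent $h_2$. Then, as $k\to\infty$,*
$$p^*=\begin{cases}p^{\gamma+o(1)}&\text{if }\gamma\le1,\\(1+o(1))\,p&\text{if }\gamma>1.\end{cases}$$

*Proof.* Since $\ln(1/p)=\Theta(k)$, we have $t\ln k=(\gamma+o(1))\ln(1/p)$. Theorem 3.1 thus gives $p^*\ge p^{\gamma+o(1)}$, and fully random functions give $p^*\ge p$.

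For the upper bound we use Theorem 4.1. The identity $1-e^{-\lambda}=q\big(1+\theta(1-e^{-1/c})\big)$ shows that the first term is $(1+O(1/k))p$. The second is $p^{\gamma+o(1)}$ by Stirling's formula. The third is at most $2(3e\lambda k/s)^s$ with $s=Ak-1$, which is $o(p)$ for a large enough integer $A$. ∎

When both functions have constant independence, the decay is still polynomial in $k$.

**Theorem 4.2.** *Fix $\lambda<1$ and $t\ge3$, and let $m$ be prime. If $h_1$ and $h_2$ are $t$-independent, then $\limsup_n\Pr(\mathcal F)=O(k^{-\lfloor(t-1)/2\rfloor})$, with a constant depending on $\lambda$ and $t$. The worst case is therefore $k^{-\Theta(t)}$ as $k\to\infty$.*

*Proof.* Condition on $h_1(z)$ and $h_2(z)$, with $|Q|=k$. Two of the values $g_i(x)$ determine $h_1(x)$ and $h_2(x)$, so a given key sets two cells of $Q$ with probability at most $k^4/m^2$. Apart from an event of probability $o(1)$, a false positive therefore requires at least $k$ keys to set a cell of $Q$.

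The number of such keys is a sum of $(t-1)$-wise independent indicators, with mean at most $\lambda k+o(1)$. For $2j\le t-1$, its $2j$th central moment is that of a sum of independent indicators, namely $O(k^j)$. Markov's inequality gives the upper bound, and Theorem 3.1 gives the lower bound. ∎

## 5. THE FALSE POSITIVE RATE

The family in Section 3 knows the query. We now give one that does not.

Let $R$ be the fraction of pairs $(b,b')\in\mathbb Z_m^2$ for which all the cells $b+ib'+f(i)$ are set. Suppose that the hash values outside $S$ are fully random and independent of those on $S$. Then $R$ is the false positive rate of [9, Definition 7.1]: given the filter, distinct queries outside $S$ are false positives independently with probability $R$.

If a query probes $k$ independent uniform cells, the corresponding rate is at most $(kn/m)^k$, however $S$ is hashed. Under double hashing a query probes an arithmetic progression, shifted by $f$. We exploit this using sets on which a polynomial is small modulo $1$. Such sets are the classical examples of pseudorandom sets with too many progressions; see Gowers [6].

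**Theorem 5.1.** *Fix $t\ge2$ and let $B=\lceil c\ln2k\rceil$. For any $f$ and $S$, there is a $t$-independent $h_1$, whose values outside $S$ are fully random and independent of those on $S$, such that for every $h_2$,*
$$R\ \ge\ \frac{1}{3k^6B^2\,(3B)^t\,k^{t(t-1)/2}}$$
*with probability $1-o(1)$ as $n\to\infty$.*

**Remark 2.** Again $h_2$ may be fully random or come from the same family. For fixed $\lambda$ the bound is $k^{-O(t^2)}$. Guaranteeing a rate of $2^{-\Omega(k)}$ therefore requires $t=\Omega(\sqrt{k/\log k})$.

*Proof.* We first choose $\sigma\in\mathbb Z_m$ so that the points $y_i=i\sigma+f(i)$, for $i\in[k]$, are at cyclic distance at least $m/k^2$ from one another. For a uniform $\sigma$ and $i\ne j$, the value $(i-j)\sigma$ is uniform on a subgroup of index less than $k$. So a given pair is too close with probability at most $2/k^2+k/m$. A union bound shows that a suitable $\sigma$ exists for large $m$.

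Let $M=\lfloor m/(k^3B)\rfloor$. The pools are the disjoint intervals
$$\Pi(i,j)=y_i+Bj+[B],\qquad i\in[k],\quad j\in[kM].$$
Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$. Let $P(X)=\sum_{l<t}\alpha_lX^l$ have independent uniform coefficients in $\mathbb T$. Evaluation at $t$ distinct integers is an endomorphism of $\mathbb T^t$ with nonzero determinant, so it preserves the uniform measure. Thus any $t$ values of $P$ are independent and uniform.

In each pool $\Pi(i,j)$ that receives a key of $S$, place the first such key at offset $\lfloor B\cdot P(j+ikM)\rfloor$. Place all other pooled keys independently and uniformly in their pools. By Lemma 2.1, this defines a $t$-independent $h_1$ of the required kind.

For $\beta,\beta'\in[M]$, consider the pair $(b,b')=(B\beta,\sigma+B\beta')$. These pairs are distinct, and they form a fraction $(1+o(1))/(k^6B^2)$ of $\mathbb Z_m^2$. The $i$th cell of the pair is the cell at offset $0$ in $\Pi(i,\beta+i\beta')$. The first key in that pool has offset $\lfloor B\psi(i)\rfloor$, where
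$$\psi(X)=P(\beta+Xs),\qquad s=\beta'+kM.$$
Let $\Delta$ be the forward difference operator. Call the pair *good* if each of its $k$ pools receives a key of $S$, and
$$\Delta^l\psi(0)\in\Big[0,\frac1{3Bk^l}\Big)\quad\text{for all } l\in[t].\tag{1}$$
Newton's formula gives $\psi(i)=\sum_{l<t}\binom il\Delta^l\psi(0)$. So (1) implies $\psi(i)\in[0,e/(3B))\subset[0,1/B)$ for every $i\in[k]$. All cells of a good pair are therefore set.

We estimate the fraction of good pairs by its first two moments. The differences in (1) are a unimodular transform of $\psi(0),\dots,\psi(t-1)$, so they are independent and uniform. Hence (1) has probability
$$v=(3B)^{-t}k^{-t(t-1)/2}.$$
The assignment of keys to pools is independent of $P$. The probability that $k$ given pools all receive keys of $S$ tends to $\omega=(1-e^{-B/c})^k\ge1/2$. The expected fraction of good pairs thus tends to $v\omega$.

Now choose two pairs independently at random, and mark the data of the second with tildes. We claim that $(\psi(i),\tilde\psi(i))_{i\in[t]}$ converges in distribution to a uniform point of $\mathbb T^{2t}$. Fix integer vectors $\xi,\tilde\xi\in\mathbb Z^t$, not both zero. Averaging over $\alpha_{t-1}$ shows that the corresponding character has mean zero unless
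$$\sum_{i\in[t]}\xi_i(\beta+is)^{t-1}+\sum_{i\in[t]}\tilde\xi_i(\tilde\beta+i\tilde s)^{t-1}=0.\tag{2}$$
The $t$ forms $(\beta+is)^{t-1}$ are linearly independent, by the Vandermonde determinant. The two sums are homogeneous of positive degree in disjoint variables. So the left side of (2) is a nonzero polynomial of degree $t-1$. Its four variables are independent and each is uniform on $M$ values, so it vanishes with probability at most $t/M$. Every nontrivial Fourier coefficient therefore tends to zero, which proves the claim.

The box in (1) has a boundary of measure zero, so both pairs satisfy (1) with probability tending to $v^2$. Their $2k$ pools are distinct with probability $1-o(1)$. Hence both are good with probability tending to $v^2\omega^2$. By Chebyshev's inequality, the fraction of good pairs converges in probability to $v\omega\ge v/2$, and the theorem follows. ∎

## 6. COUNT-MIN SKETCHES

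The constructions above let $h_1$ alone fill every cell of a query. This is impossible when each $g_i$ has its own array, so sketches need a different approach.

### 6.1. The Sketch and the Claimed Guarantee

The input is a vector $a$ of nonnegative counts, indexed by the keys. A Count-Min sketch [4] has $d$ rows of $w$ counters, and row $j$ adds $a_x$ to its counter $g_j(x)$. The estimate $\hat a_z$ is the smallest of the $d$ counters of $z$. The sketch *fails* on $z$ if $\hat a_z>a_z+\epsilon\|a\|_1$. Throughout this section $w$ is prime, and hash values lie in $\mathbb F_w$.

In the *double hashing sketch*, $g_j=h_1+jh_2$ for $j\in[d]$. Theorem 9.1 of [9] asserts that if $h_1$ and $h_2$ are drawn independently from a pairwise independent family, then the failure probability is at most
$$\frac2{\epsilon w^2}+\Big(\frac2{\epsilon w}\Big)^d.\tag{3}$$
For $w\ge2e/\epsilon$ and $d=\lceil\ln(1/\epsilon)\rceil+1$, this is at most $\epsilon$. The proof treats the errors of the rows as negatively dependent, on the ground that each key contributes to at most one of them. That inference is valid when the keys are hashed independently, but it does not follow from pairwise independence.

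Our examples share three conventions. First, the input is a set $S$ of fewer than $1/\epsilon$ keys of count $1$, and $z\notin S$. The sketch then fails exactly when $z$ collides with a key of $S$ in every row. Second, keys outside $S\cup\{z\}$ are hashed independently and uniformly. Third, we design a separate family for each of the $r$ hash functions. The uniform mixture of these families has the same independence, and drawing all $r$ functions from the mixture retains at least a fraction $r^{-r}$ of the failure probability.

### 6.2. Pairwise Independence

In the worst case, logarithmically many rows are no better than two.

**Theorem 6.1.** *Fix $C>1$. Let $w\to\infty$ through the primes, with $\epsilon w\to C$ and $2\le d=O(\log w)$. The largest failure probability of the double hashing sketch, over all inputs and all 2-independent $h_1$ and $h_2$, is $1/C^2+o(1)$. If $h_1$ and $h_2$ must come from the same family, it is at least $1/(4C^2)-o(1)$.*

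**Remark 3.** Take $C=2e$ and $d=\lceil\ln(1/\epsilon)\rceil+1$. Then (3) tends to zero, while $1/(4C^2)>1/119$.

**Remark 4.** Taking $\epsilon=1/(n+1)$ gives a result for the partitioned Bloom filter of [9, Section 3]. With $k\ge2$ arrays of prime size $w$ and $n/w\to\lambda\in(0,1)$, its worst-case false positive probability over 2-independent $h_1,h_2$ tends to $\lambda^2$. At the usual setting $\lambda=\ln2$ this is about $0.48$, regardless of the number of bits per key.

We will index the keys by a subset of $\mathbb F_w^*$ that is nearly invariant under multiplication by $1,\dots,d-1$. The subset comes from a pigeonhole argument familiar from the study of large character sums [7]. Let $\|\cdot\|$ denote distance to $0$ in $\mathbb T$.

**Lemma 6.1.** *If $2\le d=O(\log w)$ and $w$ is large, there is a homomorphism $\chi:\mathbb F_w^*\to\mathbb T$, with more than $w^{1/5}$ values, such that $\max_{1\le j<d}\|\chi(j)\|=o(1)$.*

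*Proof.* The homomorphisms form a cyclic group of order $w-1$. Let $\pi$ be the number of primes up to $d$, and let $K=\lfloor w^{1/(2\pi)}\rfloor$. Since $\pi=O(\log w/\log\log w)$, we have $K\ge(\log w)^{\Omega(1)}$.

Map each homomorphism to its vector of values at these primes, and divide $\mathbb T^\pi$ into $K^\pi\le\sqrt w$ equal boxes. Taking differences within the fullest box gives at least $(w-1)/\sqrt w$ homomorphisms whose values at these primes are all within $1/K$ of $0$. A cyclic group has at most $w^{2/5}$ elements of order at most $w^{1/5}$, so one of these homomorphisms has larger order. Factoring $j$ into primes gives $\|\chi(j)\|\le(\log_2d)/K=o(1)$. ∎

*Proof of Theorem 6.1.* By Markov's inequality, row $0$ overestimates by more than $\epsilon\|a\|_1$ with probability at most $1/(\epsilon w)$. Given $h_1$, the function $h_1+h_2$ is 2-independent, so the same bound holds conditionally for row $1$. This proves the upper bound.

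For the lower bound we first describe a family. Give the keys $x\in S$ distinct *slopes* $\sigma(x)\in\mathbb F_w^*$. Draw a uniform $b$, and set $h(z)=b$ and $h(x)=b+u(x)$, where $u$ is drawn independently as follows.

- With probability $1/w$, the function $u$ is a uniformly random constant.
- Otherwise, draw independent uniform $\alpha\in\mathbb F_w^*$ and $\zeta\in\mathbb F_w$. Set $u(x)=0$ if $\sigma(x)=\zeta$, and $u(x)=\alpha\sigma(x)$ if not.

In both cases each $u(x)$ is uniform. For $x\ne x'$, the difference $u(x)-u(x')$ is zero in the first case and uniform on $\mathbb F_w^*$ in the second, so it is uniform overall. Thus every difference of two values of $h$ is uniform and independent of $b$, and $h$ is 2-independent.

Next we choose two systems of slopes with prescribed ratios. (What follows is an explicit special case of a theorem of Hall [8].) Let $\eta$ generate $\mathbb F_w^*$. For $0\le l\le w-3$, let $l'=l$ if $l<(w-1)/2$, and $l'=l+1$ otherwise. For $x=\eta^l$, put
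$$\sigma_1(x)=\eta^{l+l'},\qquad\sigma_2(x)=\eta^{l'}.$$
The exponents $l'$ are distinct modulo $w-1$. So are the exponents $l+l'$, which are distinct even residues in the first range and distinct odd residues in the second. Hence $\sigma_1$ and $\sigma_2$ are injective on $\mathbb F_w^*\setminus\{\eta^{-1}\}$, and $\sigma_1(x)/\sigma_2(x)=x$.

Take $\chi$ from Lemma 6.1. Let $S$ consist of the $N=\lceil1/\epsilon\rceil-1$ elements of $\mathbb F_w^*\setminus\{\eta^{-1}\}$ with the smallest $\|\chi(x)\|$, breaking ties arbitrarily. Draw $h_i$ from the family with slopes $\sigma_i$. With probability $1-o(1)$ both functions fall in the second case, and we condition on this. Write $\alpha_i,\zeta_i$ for their parameters.

Row $0$ has a collision exactly when $\zeta_1\in\sigma_1(S)$. This has probability $N/w\to1/C$.

For the other rows, put $\rho=-\alpha_2/\alpha_1$, which is uniform on $\mathbb F_w^*$ and independent of $\zeta_1$. The equation $\alpha_1\sigma_1(x)+j\alpha_2\sigma_2(x)=0$ is equivalent to $x=j\rho$. So row $j\ge1$ has a collision if $j\rho\in S$, unless this key is the one selected by $\zeta_1$ or $\zeta_2$. These exceptions have total probability at most $2d/w$.

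Fix a small $\tau>0$. Since $\chi$ is uniform on a subgroup whose size tends to infinity, for large $w$ the set $S$ contains every $x\ne\eta^{-1}$ with $\|\chi(x)\|\le1/(2C)-\tau$. With probability $1/C-4\tau-o(1)$, we have $\|\chi(\rho)\|\le1/(2C)-2\tau$ and no $j\rho$ equals $\eta^{-1}$. Lemma 6.1 then gives $j\rho\in S$ for all $1\le j<d$.

Since $\tau$ is arbitrary, the failure probability is at least $1/C^2-o(1)$. Mixing the two families gives the last statement. ∎

### 6.3. Three-Wise Independence

One more degree of independence makes additional rows useful, but only polynomially so.

**Theorem 6.2.** *There is an absolute constant $\kappa>0$ with the following property. Fix $C\ge2$ and $d\ge2$, and let $w\to\infty$ through the primes with $\epsilon w\to C$. For large $w$, the largest failure probability of the double hashing sketch, over all inputs and all 3-independent families, lies between $\kappa/(C^3d^4)$ and $16/(Cd)+o(1)$.*

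*Proof.* For the upper bound, normalize $\|a\|_1=1$ and give each $x\ne z$ the weight $\min(a_x,\epsilon)$. Failure requires colliding weight at least $\epsilon$ in each row. With probability at least $1-4/(\epsilon w^2)$, the keys that agree with $z$ under both $h_1$ and $h_2$ have weight at most $\epsilon/4$. Every other key collides in at most one row, so failure then requires the keys that collide in exactly one row to have weight at least $3d\epsilon/4$. This weight has mean at most $d/w$ and, by 3-independence, variance at most $\epsilon d/w$. Chebyshev's inequality gives the bound.

For the lower bound, let $D$ be the power of two with $d\le D<2d$. Let $K$ be the largest integer for which $L=4DK$ satisfies $L^3\le w/(100C)$. Take $S=[L]^3$. Let $j(x)\in[D]$ be the first coordinate of $x$ modulo $D$, and put $J(x)=\max(j(x),1)$.

Draw independent uniform affine maps $A_1,A_2:\mathbb F_w^3\to\mathbb F_w$ and independent uniform $b_1,b_2$. For constants $\nu_x\in\mathbb F_w^*$ to be chosen, set $h_i(z)=b_i$ and
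$$h_1(x)=b_1+\frac{A_1(x)}{\nu_x},\qquad h_2(x)=b_2+\frac{A_2(x)}{J(x)\nu_x}.$$
Each value is a linear form in the random parameters. Up to scaling, its coefficient vector is $(\nu_x,1,x)$ for $h_1$, and $(J(x)\nu_x,1,x)$ for $h_2$. For $z$ it is $(1,0,\mathbf 0)$. We need any three of the vectors for the same function to be linearly independent.

Because $2L^2<w$, integer vectors with entries smaller than $L$ in absolute value are parallel modulo $w$ only if they are parallel over $\mathbb Q$. So independence is automatic, except for three collinear points of $S$. For such a triple, the vectors $(1,x)$ satisfy exactly one relation up to scaling, and all its coefficients are nonzero. Once two of the three values $\nu_x$ are chosen, the triple forbids at most two values of the third, one for each function.

Through a given point there are at most $13H^2$ lines whose primitive direction has maximum norm $H$. Each contains at most $L/H$ other points of $S$. A point therefore lies in at most $\sum_{H\le L}13H^2\cdot L^2/(2H^2)\le7L^3$ collinear triples. Since $14L^3<w-1$, we can choose the $\nu_x$ greedily, and both functions are 3-independent.

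Row $0$ has a collision if $A_1$ vanishes somewhere on $S$. By the Bonferroni inequality, this has probability at least $L^3/(2w)$. The map $A=A_1+A_2$ is uniform and independent of $A_1$. A key $x$ with $1\le j(x)<d$ collides in row $j(x)$ exactly when $A(x)=0$.

Let $V$ be the set of primitive vectors in $\{K,\dots,2K-1\}^3$ with odd first coordinate. Their density tends to $\frac12\prod_{\ell}(1-\ell^{-3})>\frac13$, the product being over odd primes. So $K^3/3\le|V|\le K^3$ for large $w$. Let $Z=[K]\times[2DK]^2$.

For $v\in V$, let $\mathcal E_v$ be the event that the linear part of $A$ vanishes on $v$ and that $A(x)=0$ for some $x\in Z$. On $\mathcal E_v$, the map $A$ vanishes at all the points $x+iv$ with $i\in[D]$. These points lie in $S$, and their first coordinates cover all residues modulo $D$. So rows $1,\dots,d-1$ all have collisions.

No two points of $Z$ differ by a multiple of $v$. Given that the linear part vanishes on $v$, the events $A(x)=0$ for $x\in Z$ are therefore pairwise independent, each with probability $1/w$. Hence $\Pr(\mathcal E_v)\ge|Z|/(2w^2)$. Distinct vectors of $V$ are not parallel, so $\Pr(\mathcal E_v\cap\mathcal E_{v'})\le1/w^2$. Since $|V|\le|Z|/2$,
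$$\Pr\Big(\bigcup_{v\in V}\mathcal E_v\Big)\ge\frac{|V||Z|-|V|^2}{2w^2}\ge\frac{D^2K^6}{3w^2}=\Omega\Big(\frac1{C^2d^4}\Big).$$
Multiplying by the probability for row $0$, and mixing the two families, completes the proof. ∎

### 6.4. Arbitrary Linear Schemes

One might try other multipliers, triple hashing, or several independent copies of the sketch, as [9] does for smaller failure probabilities. All of these have the form
$$g_j=\sum_{i=1}^r\Gamma_{ji}h_i,\qquad j\in[d],$$
for a fixed matrix $\Gamma$ over $\mathbb F_w$.

**Theorem 6.3.** *Let $\epsilon\le1/2$, let $w\ge1/\epsilon$ be prime, and let $\Gamma$ be any $d\times r$ matrix over $\mathbb F_w$. There are an input and a 2-independent family such that, with $h_1,\dots,h_r$ drawn independently from the family, the failure probability is at least $(4r^3\epsilon wd)^{-r}$.*

**Remark 5.** Guaranteeing failure probability $\delta$ thus takes $wd\ge\delta^{-1/r}/(4r^3\epsilon)$ counters. The ordinary sketch with $r$ rows uses $O(r\delta^{-1/r}/\epsilon)$, so derived rows save at most a factor $O(r^4)$. In particular, $\epsilon^{-1}\log^{O(1)}(1/\delta)$ counters require $r=\Omega(\log(1/\delta)/\log\log(1/\delta))$ functions. The number proposed in [9] is $2\lceil\ln(1/\delta)/\ln(1/\epsilon)\rceil$.

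*Proof.* Let $N=\lceil1/(2r\epsilon)\rceil$, so that $N<1/\epsilon$. Suppose first that $d>N$. A single key agrees with $z$ under all $r$ functions with probability $w^{-r}$. This suffices, since $4r^3\epsilon d\ge1$.

Otherwise let $\ell=\lfloor N/d\rfloor\ge1/(4r\epsilon d)$, and take $S=[d]\times[\ell]$. A zero row of $\Gamma$ always has a collision. For each other row $j$, fix an index $i_j$ with $\Gamma_{ji_j}\ne0$. For zero rows, choose $i_j$ arbitrarily.

Give each key $x=(j,l)$ a scale $\mu_x\in\mathbb F_w^*$, and define slopes
$$\sigma_i(x)=\begin{cases}\mu_x/\Gamma_{ji}&\text{if }\Gamma_{ji}\ne0,\\\mu_x&\text{otherwise.}\end{cases}$$
We choose the scales greedily so that every $\sigma_i$ is injective. This is possible because each earlier key forbids at most $r$ scales, and $r(N-1)<1/(2\epsilon)\le w-1$.

With independent uniform $\alpha_i,b_i\in\mathbb F_w$, set $h_i(z)=b_i$ and, for $x=(j,l)$,
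$$h_i(x)=b_i+\sigma_i(x)\big(\alpha_i-l\cdot\mathbf 1(i=i_j)\big).$$
The slopes are distinct and nonzero, so $h_i$ is 2-independent. For a nonzero row $j$ and $x=(j,l)$,
$$g_j(x)-g_j(z)=\mu_x\Big(\sum_{i:\,\Gamma_{ji}\ne0}\alpha_i-l\Big).$$
If the $\alpha_i$, viewed as nonnegative integers, have sum less than $\ell$, then every row has a collision. This event has probability
$$\binom{\ell-1+r}{r}w^{-r}\ge\Big(\frac{\ell}{rw}\Big)^r\ge(4r^2\epsilon wd)^{-r}.$$
Mixing the $r$ families costs a further factor $r^{-r}$. ∎

### 6.5. A Repair

These examples depend on knowing the multipliers. Drawing the multipliers at random restores the guarantee. It still takes only two hash evaluations per key, and it requires storing $d$ additional field elements.

**Theorem 6.4.** *Let $h_1$ and $h_2$ be 2-independent. Let $g_j=h_1+\gamma_jh_2$, where $\gamma_0,\dots,\gamma_{d-1}$ are uniform in $\mathbb F_w$ and independent of each other and of $h_1,h_2$. Then the failure probability is at most (3).*

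*Proof.* By Markov's inequality, the keys $x\ne z$ that agree with $z$ under both functions have total count above $\epsilon\|a\|_1/2$ with probability at most $2/(\epsilon w^2)$.

Now condition on $h_1$ and $h_2$. Each remaining key collides with $z$ in row $j$ for at most one value of $\gamma_j$. So these keys contribute more than $\epsilon\|a\|_1/2$ to row $j$ with probability at most $2/(\epsilon w)$, and the rows are conditionally independent. ∎

## 7. CONCLUSION

Double hashing reduces the number of hash functions, but it increases the independence that they must have. For the unpartitioned Bloom filter, no constant independence preserves the exponential decay of either the false positive probability or the false positive rate. For the Count-Min sketch with arbitrary pairwise independent functions and near-optimal space, fixed linear combinations reduce the number of functions by at most a factor $O(\log\log(1/\delta))$.

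Three gaps remain. First, when $h_1$ and $h_2$ have the same independence, our results place the threshold for the filter (with $m$ prime and $k/c$ fixed) only between $\Omega(k/\log k)$ and $O(k)$. Second, we do not know whether the exponent $t^2$ in Theorem 5.1 can be reduced to $O(t)$. Third, our examples for the double hashing sketch stop at 3-independence, and it is open whether some larger constant gives a bound like (3).
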